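# Adjoint $K$-Level Reasoning Solves Large Random Games at Rate $1/K$, for Any Number of Actions, Payoff Correlation and Interaction Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** $K$-level policy gradients seek an update in which each agent responds to the updated policies of the others. Known guarantees require a learning rate small enough to make the recursion contract. We remove this restriction for large games with Gaussian payoffs by adding one backward message to each reasoning level. After $K$ levels, the agents' beliefs about their incentives are correct up to a root-mean-square error of $\pi\Lambda/(K+1)$, where $\Lambda$ is an explicit payoff scale. The bound holds for arbitrary bounded continuous response maps in any fixed dimension, for interactions of any fixed order, and for every payoff correlation from zero-sum to cooperative. It gives approximately consistent updates at every learning rate, and average Nash gap $\varepsilon$ in $O(1/\varepsilon)$ levels. The main tool is a martingale waist inequality, which we prove by Morse theory.

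## 1 Introduction

An agent that updates against the current policies of other learners is responding to policies that are about to change. Reddi, Tiboni, Peters and D'Eramo [1] address this with the $K$-Level Policy Gradient (KPG), which recomputes each update against the others' updates from the previous level. Its target is the mutually consistent update

$$\theta_i'=\theta_i+\eta\nabla_{\theta_i}J_i(\theta_i,\theta'_{-i}),\qquad i=1,\dots,N,\tag{1}$$

which they call the Generalized Semi-Proximal Point Method (GSPPM). They show that the recursion reaches (1) when $\eta<1/(L(N-1))$, where $L$ is a Lipschitz constant. Their equilibrium results are local.

The underlying question is whether a bounded depth of reasoning can coordinate many strongly interacting agents. There are two reasons for doubt. Approximate equilibria are PPAD-hard in the worst case, even for pairwise interactions [5]. Random instances look no better, since analytical and numerical studies find chaotic learning there and describe such games as unlearnable [9–11].

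We prove that large Gaussian games can nevertheless be solved at rate $1/K$, the rate familiar from zero-sum games. We assume neither contraction nor monotonicity. At each level, an agent learns how the others' plans change its incentives, as in KPG. It also learns how its own plan changes a weighted sum of their incentives. We call this **adjoint $K$-level reasoning**.

The proof reduces the design of the algorithm to the construction of a martingale that ends on the graph of an agent's response map. This graph carries a nontrivial homology class, which is also the reason that equilibria exist. We show that this topological fact alone supplies the martingale. The rate is therefore independent of the steepness and shape of the response map.

## 2 Related works

**Recursive reasoning and equilibrium computation.** KPG [1] extends the level-$k$ gradient play of Liu and Pavel [2]. Our backward message uses the mixed derivatives that appear in LOLA [3] and consensus optimization [4]. Rates of order $1/K$ are known for zero-sum and monotone problems [6, 7]. Dereziński, Epperly and Meyer [8] show that access to the transpose can be essential even for linear systems.

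**Large random games.** Chaotic learning in random games is studied in [9–11]. The pairwise, two-action case of our model is the Sherrington–Kirkpatrick game of [10, 11]. It is closely related to random recurrent networks, which become chaotic [12] and have exponentially many fixed points in expectation [13]. Average-case equilibrium algorithms are known for two-player games, where small supports suffice [14], and for games with smooth payoffs on random graphs [15]. We know of no published polynomial-time guarantee for the strongly interacting general-sum games considered here.

**Message passing and waist inequalities.** Building a solution from orthogonal increments is due to Subag [16] and Montanari [17]; see also [18]. The use of two coupled message streams appears in the perceptron algorithm of El Alaoui and Sellke [19]. These methods reach the optimum under conditions on a Parisi measure, as does the recent algorithm with polynomial accuracy dependence in [20]. Our problem has no objective function, and topology takes the place of those conditions. Our Gaussian conditioning argument follows the idea of [21, 22].

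Theorem 4.2 is a multi-step, second-moment relative of Gromov's Gaussian waist theorem [23]. Its controlled martingales are those by which Soner and Touzi [24] represent mean curvature flow. Topological restrictions on such flows were studied by White [25].

## 3 Preliminaries

Agent $i$ has a strategy $x_i$ in the unit ball $\mathbb B\subset\mathbb R^d$. For profiles, write $\langle x,y\rangle=N^{-1}\sum_i x_i\cdot y_i$. For random vectors in $\mathbb R^d$, write $\langle X,Y\rangle=\mathbb E[X\cdot Y]$. In both cases $\|\cdot\|$ is the associated norm, while $|\cdot|$ is the Euclidean norm. "With high probability" means with probability tending to one as $N\to\infty$, with everything else fixed.

**Payoffs.** A coordinate is a pair $\alpha=(i,a)\in[N]\times[d]$. For $2\le p\le p_{\max}$, consider each set $e$ of $p$ coordinates belonging to distinct agents. Its members receive centered, jointly Gaussian payoffs $(G_{e,\alpha})_{\alpha\in e}$, with variance $c_p^2(p-1)!/N^{p-1}$ and pairwise correlation $\Gamma_p\in[-1/(p-1),1]$. Different sets are independent, and some $c_p$ is nonzero. The two extreme correlations give zero-sum and common payoffs. Define

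$$F_\alpha(x)=\sum_{e\ni\alpha}G_{e,\alpha}\prod_{\beta\in e\setminus\{\alpha\}}x_\beta,\qquad J_i(x)=f_i(x_i)+x_i\cdot F_i(x),\tag{2}$$

where $f_i$ is a private payoff. The *incentive* $F_i(x)\in\mathbb R^d$ does not depend on $x_i$. At this scaling, incentives remain of order one as $N$ grows.

Strategies in the simplex give games with $d$ actions. Stationary state–action distributions give average-reward Markov games in which each agent runs a stationary policy on its own ergodic MDP and the agents interact through rewards.

Set

$$\nu(q)=\sum_pc_p^2q^{p-1},\qquad \rho(q)=\sum_p(p-1)\Gamma_pc_p^2q^{p-2},\qquad \Lambda=\sqrt{d\,\nu'(1)}.$$

**Queries.** A forward query returns $F(x)$. A backward query returns

$$T(x,y)=\nabla_x\sum_jy_j\cdot F_j(x),$$

which takes one backpropagation through $F$. Query points need not be feasible strategies. For pairwise games, $F(x)=Ax$ and $T(x,y)=A^\top y$.

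For deterministic arguments with bounded entries and $q=\langle x,x'\rangle$,

$$\operatorname{Cov}(F(x),F(x'))=\nu(q)I+\rho(q)\,x'x^\top/N,\tag{3}$$

$$\operatorname{Cov}(F(x),T(x',y'))=\rho(q)\langle x,y'\rangle I+\big(\nu'(q)y'+\rho'(q)\langle x,y'\rangle x'\big)x^\top/N,\tag{4}$$

$$\operatorname{Cov}(T(x,y),T(x',y'))=\big(\nu'(q)\langle y,y'\rangle+\rho'(q)\langle x,y'\rangle\langle x',y\rangle\big)I+E,\tag{5}$$

up to errors $O(1/N)$ in operator norm. Here $E$ has bounded norm and rank at most two. Appendix B verifies these formulas and gives $E$.

## 4 Adjoint $K$-level reasoning

A *response map* $\varphi_i:\mathbb R^d\to\mathbb B$ gives the strategy that agent $i$ adopts if it believes its incentive to be $h_i$. Beliefs are mutually consistent when

$$x_i=\varphi_i(h_i)\ \text{ for all } i,\qquad h=F(x).$$

KPG iterates these two equations. Algorithm 1 instead builds $h$ from the new information in successive forward and backward queries.

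> **Algorithm 1: Adjoint $K$-level reasoning**
>
> **Input:** local rules and normalizers $\sigma_k,\tau_k$. Set $x_{-1}=0$.
>
> **For** $k=1,\dots,K$:
>
> 1. Each agent computes its blocks of the profiles $x_{k-1},y_{k-1}$ by a local rule.
> 2. Query $r_{2k-1}=(F(x_{k-1})-F(x_{k-2}))/\sigma_k$ and $r_{2k}=T(x_{k-1},y_{k-1})/\tau_k$.
> 3. For $l=2k-1,2k$, form the signal $e_l=r_l-\sum_{j<l}C_{lj}e_j$.
>
> Each agent computes $h_i$ by a final local rule and **returns** $\varphi_i(h_i)$.

A *local rule* is a function of the agent's response map, a private random seed, and its own blocks of the signals received so far. The matrix $C_{lj}$ is the covariance of $r_l$ and $r_j$ given by (3)–(5), treating the query points as deterministic. Step 3 therefore needs only local operations and finitely many population averages.

### 4.1 Theoretical analysis

**Assumption 4.1.** *The response maps are continuous, independent and identically distributed, and independent of the Gaussian payoffs.*

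We give $C(\mathbb R^d,\mathbb B)$ the topology of locally uniform convergence. Identical deterministic maps are allowed. Our first theorem provides the geometry behind the local rules.

**Theorem 4.2 (martingale waist inequality).** *Let $\psi:\mathbb R^d\to\mathbb R^{2d}$ be continuous, with $\sup_h|\psi(h)-(h,0)|<\infty$. Let $S_1,\dots,S_K$ be any real $2d\times2d$ matrices. There exist $z\in\{0\}\times\mathbb R^d$ and a process $(W_k,\zeta_k)_{k\le K}$ in $\mathbb R^{2d}\times\mathbb R^{2d}$ such that:*

1. *$W_k$ is standard Gaussian and independent of the past, and $\zeta_k$ has mean zero given the past.*
2. *$\mathbb E[\zeta_k\zeta_k^\top]=\mathbb E[\zeta_kW_k^\top]$, $\ \mathbb E|\zeta_k|^2=d$, and $\mathbb E|\zeta_k|^4$ is bounded in terms of $d$ alone.*
3. *$z+\sum_kS_k\zeta_k\in\psi(\mathbb R^d)$ almost surely.*

The second property gives $\mathbb E|W_k-\zeta_k|^2=d$. Thus Gaussian steps can be steered onto the surface $\psi(\mathbb R^d)$ at the same cost as projecting them onto a flat $d$-plane. This leads to our main result.

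**Theorem 4.3.** *Suppose Assumption 4.1 holds. For every $K\ge1$ and $\delta>0$, there are local rules and normalizers, independent of $N$, for which Algorithm 1 uses at most $K$ levels and, with high probability, returns $x_i=\varphi_i(h_i)$ satisfying*

$$\|F(x)-h\|\le 2\Lambda\sin\frac{\pi}{2K+2}+\delta.$$

*In particular, the rules can be chosen so that*

$$\boxed{\ \|F(x)-h\|\le\frac{\pi\Lambda}{K+1}.\ }$$

The bound involves neither the response maps nor the correlations $\Gamma_p$. We may therefore apply it to arbitrarily large learning rates and to nearly exact best responses.

**Theorem 4.4.** *Suppose the agents' private data are i.i.d. and independent of the Gaussian payoffs. With suitable local rules, each of the following holds with high probability.*

**(a) Consistent updates.** *Let strategies be $\chi_i(\theta_i)\in\mathbb B$, with $\chi_i$ and $f_i$ differentiable. Include the current parameters $\theta_i$ in the private data, and suppose $\|\nabla\chi_i(\theta_i)\|_{\rm op}\le B$. For every $\eta>0$, $K$ levels produce $\theta'$ with*

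$$\left(\frac1N\sum_i\left|\frac{\theta_i'-\theta_i}{\eta}-\nabla_{\theta_i}J_i(\theta_i,\theta'_{-i})\right|^2\right)^{1/2}\le\frac{\pi B\Lambda}{K+1}.$$

**(b) Nash equilibria.** *Let the strategy sets $\mathcal X_i\subset\mathbb B$ be compact and convex, and let each $f_i$ be continuous and concave. Then $K$ levels produce a feasible $x$ with*

$$\frac1N\sum_i\Big[\max_{x_i'\in\mathcal X_i}J_i(x_i',x_{-i})-J_i(x)\Big]\le\frac{2\pi\Lambda}{K+1}.$$

**(c) Every agent.** *In the setting of (b), suppose interactions are pairwise. Then $\operatorname{poly}(\Lambda/\varepsilon)$ levels followed by $O(\log N)$ forward queries produce a profile at which no agent can gain more than $\varepsilon$.*

For example, consider a polymatrix game with $d$ actions and payoff variance $1/N$. Then $\lceil2\pi\sqrt d/\varepsilon\rceil$ levels suffice for average gap $\varepsilon$, at every payoff correlation. Each level uses two matrix–vector products.

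### 4.2 Illustrative example

The following calculation shows the role of the backward message. It is not used in the proofs.

Take $d=1$, $\nu(q)=q$, independent payoffs, and a response that is locally linear with slope $D$. A strategy increment of norm $\sigma$ produces a fresh incentive increment $\sigma\xi$, where $\xi$ is standard Gaussian. KPG responds with $D\sigma\xi$. Its increments therefore grow when $|D|>1$.

The backward query supplies a second Gaussian $\xi'$. For a parameter $m>0$, let the agent change its belief by

$$\sigma\,\frac{\xi+mD\xi'}{1+m^2D^2}.$$

Its strategy increment now has norm $\sigma|D|/\sqrt{1+m^2D^2}\le\sigma/m$, however steep the response is.

This belief differs from the incentive that was announced. The agents send the discrepancy through the next backward query, and their joint response to that query moves the true incentives toward their beliefs. Theorem 4.2 replaces the displayed projection for nonlinear maps in higher dimensions. The proof of Theorem 4.3 chooses $m$ at each level so that the discrepancies are almost fully corrected.

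## 5 Conclusion and discussion

Large Gaussian games admit approximate equilibria computable at a reasoning depth that is linear in the inverse accuracy and independent of the population size. This holds across action spaces, interaction orders and payoff correlations. The method also approximates the GSPPM update at learning rates where the KPG recursion has no contraction guarantee.

**Limitations.** The local rules come from compactness and a fixed-point theorem. They depend on the law of the game but not on $N$ or the sampled payoffs, and we do not bound the $N$-independent cost of constructing or evaluating them. We assume exact queries and take $N\to\infty$ at fixed $K$. Theorem 4.4(a) concerns one update from parameters independent of the payoffs. We do not claim that the equilibria are dynamically stable, or that $1/K$ is optimal for random games.

## A Proofs

### A.1 Proof of Theorem 4.2

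**Step 1: a minimax value on a torus.** For large $R$, let $\mathbb T=\mathbb R^d/R\mathbb Z^d$. Multiply $\psi(h)-(h,0)$ by a continuous cutoff with values in $[0,1]$ that equals one on $[-R/3,R/3]^d$ and vanishes on the boundary of $[-R/2,R/2]^d$. This turns $\psi$ into a map $\mathbb T\to\mathbb T\times\mathbb T$ homotopic to $h\mapsto(h,0)$. Let $\Sigma$ be its image.

For continuous $f:\mathbb T\times\mathbb T\to\mathbb R$, define

$$\ell(f)=\inf\big\{t:\ [\mathbb T\times\{0\}]\text{ lies in the image of }H_d(\{f<t\};\mathbb Z_2)\big\}.$$

We use three properties.

- **(M1)** $|\ell(f)-\ell(\tilde f)|\le\sup|f-\tilde f|$. This follows from inclusions of sublevel sets.
- **(M2)** $\min_{\{0\}\times\mathbb T}f\le\ell(f)\le\max_\Sigma f$. The upper bound holds because $\Sigma$ carries the class. For the lower bound, a set missing $\{0\}\times\mathbb T$ projects into $\mathbb T\setminus\{0\}$, whose $d$-th homology vanishes. Our class projects to the fundamental class of $\mathbb T$, so such a set cannot carry it.
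- **(M3)** If $f$ is Morse, then $\ell(f)$ is its value at a critical point of index $d$. Indeed, crossing a critical level attaches one cell of dimension equal to the index of each critical point [26, §3]. Without a $d$-cell, the relative $H_d$ vanishes, so no new $d$-dimensional class can appear.

**Step 2: controlled diffusion does not increase $\ell$.** Let $W(t)$ be Brownian motion in $\mathbb R^{2d}$. A *control* is a predictable process $P_t$ of rank-$d$ orthogonal projections. For a matrix $S$ and a Lipschitz function $f$, put

$$v(t,z)=\inf_P\ \mathbb E f\Big(z+S\int_0^tP_u\,dW(u)\Big),\qquad \mathcal T_Sf=v(1,\cdot).$$

The function $v$ is Lipschitz in $z$ and $1/2$-Hölder in $t$. We claim that

$$\ell(\mathcal T_Sf)\le\ell(f).\tag{6}$$

For every fixed rank-$d$ projection $P$ and every $u>0$,

$$v(t+u,z)\le\mathbb E\,v(t,z+SPW(u)).$$

To see this, use $P$ until time $u$, and then use an almost optimal control for the nearest point of a fine finite net.

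This inequality is preserved by convolution in space and forward time. Let $\tilde v$ be such a smooth mollification. Sending $u\to0$ gives

$$\partial_t\tilde v\le\tfrac12\operatorname{tr}\big(PS^\top\nabla^2\tilde v\,SP\big)\qquad\text{for every }P.\tag{7}$$

Embed $\mathbb T\times\mathbb T$ in Euclidean space by a smooth map $\iota$, and set $v_a=\tilde v+a\cdot\iota$. For each $t$, the function $v_a(t,\cdot)$ is Morse for almost every $a$ [27, §1.7]. By Fubini's theorem, there are arbitrarily small $a$ for which it is Morse for almost every $t$.

At a critical point of index $d$, the Hessian of $v_a$ is negative on a $d$-dimensional subspace. The preimage of this subspace under $S$ has dimension at least $d$. Choosing the range of $P$ inside that preimage, (7) gives $\partial_tv_a\le C|a|$ at the critical point.

By (M1), the function $t\mapsto\ell(v_a(t,\cdot))$ is Lipschitz. Consider a time at which it is differentiable and $v_a(t,\cdot)$ is Morse. Near this time, the critical points form finitely many smooth branches of constant index. By (M3), one branch of index $d$ attains $\ell$ along a sequence of times converging to $t$. By continuity it also attains $\ell$ at $t$.

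The spatial gradient vanishes on this branch. Hence the derivative of $\ell$ at $t$ equals $\partial_tv_a$ there, and is at most $C|a|$. Integrate over $[0,1]$, send $a\to0$, and remove the mollification using (M1). This proves (6).

**Step 3: construction and limit.** Apply (6) repeatedly to $f=\operatorname{dist}(\cdot,\Sigma)$. By (M2), the nonnegative function $\mathcal T_{S_1}\cdots\mathcal T_{S_K}f$ vanishes at some $z_R\in\{0\}\times\mathbb T$. Concatenating almost optimal controls gives

$$W_k=W(k)-W(k-1),\qquad \zeta_k=\int_{k-1}^kP_t\,dW(t),$$

$$\mathbb E\operatorname{dist}\Big(z_R+\sum_kS_k\zeta_k,\ \Sigma\Big)\le1/R.$$

Property 1 holds by construction. Property 2 follows from $P_t^2=P_t$, $\operatorname{tr}P_t=d$, the Itô isometry and the Burkholder–Davis–Gundy inequality.

Lift $z_R$ to $\{0\}\times[-R/2,R/2]^d$. The displacement $\sum_kS_k\zeta_k$ is bounded in $L^2$ uniformly in $R$, and the lift of $\Sigma$ stays within bounded distance of $\mathbb R^d\times R\mathbb Z^d$. Thus $z_R$ is bounded.

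For large $R$, the lift of $\Sigma$ agrees with the closed set $\psi(\mathbb R^d)$ in the ball of radius $R/4$. The distance from the endpoint to $\psi(\mathbb R^d)$ therefore tends to zero in probability. Take a subsequential weak limit of $(z_R,(W_k,\zeta_k)_k)$. It satisfies property 3, and the fourth-moment bound preserves properties 1 and 2. ∎

### A.2 Proof of Theorem 4.3

We first construct the desired behavior of a typical agent, and then show that the population can carry it out.

**Step 1: plans.** Fix parameters $\sigma_1,\dots,\sigma_K\ge0$ and real $\kappa_0,\dots,\kappa_K,m_0,\dots,m_K$, with $m_k>0$ for $k\ge1$. A *plan* is a joint law of

$$\varphi,\ X_0,\ Y_0,\ (\xi_k,\xi_k',U_k,V_k)_{k=1}^K,$$

where $\varphi$ has the law of a response map and the other variables lie in $\mathbb R^d$. Let $\mathcal F_k$ be the natural filtration. Put $X_{-1}=0$ and, for $k\ge1$,

$$X_k=X_{k-1}+\sigma_kU_k,\qquad Y_k=\sigma_kV_k.$$

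We require the following, with $C_d$ a sufficiently large constant.

- **(P1)** $(\xi_k,\xi_k')$ is standard Gaussian and independent of $\mathcal F_{k-1}$. Both $U_k$ and $V_k$ have mean zero given $\mathcal F_{k-1}$.
- **(P2)** $\langle U_k,V_k\rangle=0$, $\ \|U_k\|=\|V_k\|$, $\ \langle U_k,\xi_k'\rangle=m_k\|U_k\|^2$, and $m_k^4\,\mathbb E(|U_k|^4+|V_k|^4)\le C_d$.
- **(P3)** $|X_0|=|Y_0|\le1$ almost surely, and $\langle X_0,Y_0\rangle=0$.
- **(P4)** $X_K=\varphi(H)$ almost surely, where

$$H=\sum_{k=1}^K\sigma_k\xi_k+\sum_{k=0}^K\big(\kappa_k(X_k-X_{k-1})+m_kY_k\big).$$

**Lemma A.1.** *The set of plans is nonempty and convex. If admissible parameters converge to admissible parameters, then any corresponding sequence of plans has a subsequence converging weakly, with convergence of second moments, to a plan for the limit.*

*Proof.* All conditions are linear equalities or inequalities in the law. This includes the independence in (P1), because the Gaussian marginal is fixed. The fourth moments give tightness and uniform integrability. Condition (P4) passes to limits because $(\varphi,h)\mapsto\varphi(h)$ is continuous. The same argument applies when the law of $\varphi$ also converges weakly. By mixing and taking limits, it therefore suffices to prove existence for deterministic $\varphi$.

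Choose a sign $\varsigma$ and let $\lambda=\kappa_0+\varsigma m_0$. Write $\zeta=(\zeta^{(1)},\zeta^{(2)})$, and apply Theorem 4.2 with

$$\psi(h)=(h-\lambda\varphi(h),\varphi(h)),\qquad S_k\zeta=\sigma_k\Big(\zeta^{(1)}+\frac{\kappa_k-\lambda}{m_k}\zeta^{(2)},\ \frac{\zeta^{(2)}}{m_k}\Big).$$

Write $z=(0,X_0)$ and $W_k=(\xi_k,\xi_k')$, and define

$$Y_0=\varsigma X_0,\qquad U_k=\zeta_k^{(2)}/m_k,\qquad V_k=(\zeta_k^{(1)}-\xi_k)/m_k.$$

Then (P1) holds. Let $\bar P=\mathbb E\zeta_k\zeta_k^\top=\mathbb E\zeta_kW_k^\top$, with blocks $\bar P_{ab}$. Since $\operatorname{tr}\bar P=d$,

$$m_k^2\|U_k\|^2=m_k\langle U_k,\xi_k'\rangle=\operatorname{tr}\bar P_{22}=d-\operatorname{tr}\bar P_{11}=m_k^2\|V_k\|^2.$$

Also $\langle U_k,V_k\rangle=0$, because $\zeta_k$ and $\zeta_k-W_k$ are uncorrelated. Together with the fourth-moment bound, this gives (P2).

The endpoint in Theorem 4.2 is $(H-\lambda X_K,X_K)$. Its membership in $\psi(\mathbb R^d)$ gives (P4), and hence $|X_0|=|\mathbb EX_K|\le1$. Finally, $\langle X_0,Y_0\rangle$ is nonnegative for $\varsigma=1$ and nonpositive for $\varsigma=-1$. A mixture of the two laws satisfies (P3). ∎

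**Step 2: self-consistent parameters.** Set

$$\vartheta=\frac{\pi}{2K+2},\qquad \mu_k=2\Lambda\sin\vartheta\,\tan(k\vartheta)\quad(0\le k\le K).$$

The *statistics* of a plan are $q_0=\|X_0\|^2$, $a_k=\langle U_k,\xi_k\rangle$ and $b_k=\|U_k\|^2$. By (P2) and Cauchy–Schwarz,

$$m_k\|U_k\|\le\sqrt d.\tag{8}$$

Whenever $m_k\ge\mu_k$, the statistics therefore lie in the box

$$0\le q_0\le1,\qquad |a_k|\le d/\mu_k,\qquad0\le b_k\le d/\mu_k^2\qquad(1\le k\le K).$$

Conversely, we assign parameters to each point of this box. Put $q_{-1}=0$ and define recursively

$$\sigma_k^2=\nu(q_{k-1})-\nu(q_{k-2}),\qquad q_k=q_{k-1}+\sigma_k^2b_k.$$

Let $\bar\nu_k=\int_0^1\nu'(q_{k-1}+t(q_k-q_{k-1}))\,dt$. Working backward, set

$$m_K=\mu_K,\qquad m_k=\mu_k+m_{k+1}b_{k+1}\sqrt{\nu'(q_k)\bar\nu_k}.\tag{9}$$

Define the $\kappa_k$ by the following identity of linear forms in $X_0,\dots,X_K$:

$$\sum_{k=0}^K\kappa_k(X_k-X_{k-1})=\sum_{k=1}^Ka_k\big(\rho(q_{k-1})X_{k-1}-\rho(q_{k-2})X_{k-2}\big).\tag{10}$$

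These parameters are continuous on the box and satisfy $m_k\ge\mu_k$. Map each point to the set of statistics of all plans with its parameters. The statistics are linear in the law. By Lemma A.1, this correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point. Fix a plan realizing it.

Put $s_k=\sqrt{q_k-q_{k-1}}$. By (P1)–(P3), the variables $X_k-X_{k-1}$ and $Y_k$, for $0\le k\le K$, form an orthogonal family. Moreover,

$$\|X_k-X_{k-1}\|=\|Y_k\|=s_k,\qquad\langle X_j,X_k\rangle=q_{\min(j,k)},\qquad\sum_ks_k^2=q_K\le1.\tag{11}$$

**Step 3: the error bound.** We claim that

$$\sum_{k=0}^K\mu_k^2s_k^2+2\Lambda^2s_K^2\le4\Lambda^2\sin^2\vartheta.\tag{12}$$

Since $\nu$ is convex on $[0,\infty)$, we have $\bar\nu_k\le\nu'(q_k)\le\nu'(1)$. For $k<K$ we also have $\sigma_{k+1}^2=\bar\nu_ks_k^2$. Multiplying (9) by $s_k^2$ gives

$$m_ks_k^2\ge\mu_ks_k^2+m_{k+1}s_{k+1}^2.$$

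Iterating this inequality and using (8), we obtain

$$\sum_{j\ge k}\mu_js_j^2\le m_ks_k^2\le\sqrt d\,\sigma_ks_k\le\Lambda s_{k-1}s_k\qquad(1\le k\le K).$$

Multiply by

$$\mu_k-\mu_{k-1}=\frac{2\Lambda\sin^2\vartheta}{\cos((k-1)\vartheta)\cos(k\vartheta)}$$

and sum over $k$. Using $\mu_0=0$, the arithmetic–geometric mean inequality and $\cos(K\vartheta)=\sin\vartheta$, we get

$$\begin{aligned}
\sum_j\mu_j^2s_j^2
&\le\Lambda^2\sin^2\vartheta\sum_{k=1}^K\left(\frac{s_{k-1}^2}{\cos^2((k-1)\vartheta)}+\frac{s_k^2}{\cos^2(k\vartheta)}\right)\\
&\le2\Lambda^2\sin^2\vartheta\sum_{j=0}^K\big(1+\tan^2(j\vartheta)\big)s_j^2-\Lambda^2s_K^2\\
&=2\Lambda^2q_K\sin^2\vartheta+\tfrac12\sum_j\mu_j^2s_j^2-\Lambda^2s_K^2.
\end{aligned}$$

Rearranging proves (12).

**Step 4: Gaussian conditioning.** Write $\approx$ when a difference has Euclidean or Frobenius norm $o_{\mathbb P}(\sqrt N)$.

**Lemma A.2.** *Let $g$ be a standard Gaussian vector. Let $M_1,M_2,\dots$ be a fixed number of matrices with $Nd$ rows and bounded operator norms. Each $M_l$ may depend on side information independent of $g$ and on the answers $M_jg$, $j<l$. Suppose $M_lM_j^\top\approx\mathbf 1_{l=j}I$. Then there are independent standard Gaussian vectors $w_l$, independent of the side information, such that*

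$$M_lg\approx w_l+\sum_{j<l}M_lM_j^\top w_j.\tag{13}$$

*This conclusion at index $l$ needs the hypothesis only up to index $l$. If a further matrix $M$ of bounded operator norm and a vector $h$ with $|h|^2=O(N)$ are determined by the side information and the answers, then*

$$|Mg-h|^2=\Big|\sum_jMM_j^\top w_j-h\Big|^2+\|M\|_F^2-\sum_j\|MM_j^\top\|_F^2+o_{\mathbb P}(N).\tag{14}$$

*Proof.* Let $\Pi$ project onto the span of the rows queried before step $l$. Conditional on the past, $\Pi g$ is known and $(I-\Pi)g$ is standard Gaussian on the orthogonal complement.

Take the polar decomposition $M_l(I-\Pi)=R_lQ_l$, where $R_l\succeq0$ and $Q_l$ is a partial isometry with the same range as $R_l$. Set

$$w_l=Q_lg+(I-Q_lQ_l^\top)w_l^\circ,$$

with fresh standard Gaussian $w_l^\circ$. Then $w_l$ is standard Gaussian and independent of the past. Also,

$$\Pi=\sum_{j<l}Q_j^\top Q_j,\qquad\Pi g=\sum_{j<l}Q_j^\top w_j,\qquad M_lg=M_l\Pi g+R_lw_l.$$

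Suppose inductively that $Q_j\approx M_j$ for $j<l$. Then $\|M_l\Pi\|_F^2=\sum_{j<l}\|M_lQ_j^\top\|_F^2=o_{\mathbb P}(N)$. It follows that $R_l^2\approx I$, hence $R_l\approx I$ and $Q_l\approx M_l$.

Since $w_j$ is independent of $Q_j,M_j,R_j$, conditional second moments give $(Q_j-M_j)^\top w_j\approx0$ and $(R_j-I)w_j\approx0$. This proves (13).

For (14), let $\Pi$ include all queries and split $Mg=M\Pi g+M(I-\Pi)g$. The first term is $\approx\sum_jMM_j^\top w_j$. The second is conditionally centered Gaussian with bounded covariance. Its squared norm is $\|M\|_F^2-\sum_j\|MQ_j^\top\|_F^2+o_{\mathbb P}(N)$, and its inner product with $M\Pi g-h$ is $o_{\mathbb P}(N)$. Replacing $Q_j$ by $M_j$ finishes the proof. ∎

**Step 5: carrying out the plan.** By (P1), the plan can be sampled sequentially. Draw fresh $(\xi_k,\xi_k')$, then draw $(U_k,V_k)$ from their conditional law using a private seed. Thus $X_k,Y_k$ are functions of $\varphi$, the seed and the Gaussians up to level $k$.

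Use the plan's $\sigma_k$ in Algorithm 1, and set $\tau_k=s_{k-1}\sqrt{\nu'(q_{k-1})}$. Both are positive when $s_{k-1}>0$. If $s_{k-1}=0$, then all later $\sigma_j$ and $s_j$ vanish, and we stop before level $k$. The omitted levels contribute zero to (15) below.

Approximate each nonzero member of $X_0,Y_0,X_1-X_0,Y_1,\dots$ in $L^2$ by a bounded function of the same arguments that is Lipschitz in the Gaussians. Apply Gram–Schmidt in this order and restore the original norms. This preserves adaptedness and retains the orthogonality and the identities (11) exactly. Approximate $H$ by a function $\tilde H$ of the same kind. As the approximation improves, $\varphi(\tilde H)\to X_K$ in $L^2$ by bounded convergence.

These functions are the local rules. Each agent evaluates them with its blocks of $e_{2k-1},e_{2k}$ in place of $\xi_k,\xi_k'$.

Write the payoffs as a linear image of a standard Gaussian $g$, so that $r_l=M_lg$. Equations (3)–(5) bound $\|M_l\|_{\rm op}$ and give $\|M_lM_j^\top-C_{lj}\|_{\rm op}=O(1/N)$.

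We prove by induction that $e_l\approx w_l$. Suppose this holds at earlier indices. By Lipschitz continuity and the law of large numbers, the inner products among the query points so far converge to those of the plan. Substituting (11) and orthogonality into (3)–(5), the coefficient of $I$ in $C_{lj}$ tends to $\mathbf 1_{l=j}$. The remaining terms have bounded rank and norm. Lemma A.2 therefore applies at index $l$, and (13) gives $e_l\approx w_l$.

Inner products involving the output $x_i=\varphi_i(h_i)$ converge as well. Indeed, $h_i$ is bounded, and outside an arbitrarily small fraction of agents the maps $\varphi_i$ share a modulus of continuity on its range.

Now apply (14) with $Mg=F(x)$. By (3) and (4), $\|F(x)-h\|^2$ converges in probability to a continuous function of finitely many inner products of the approximating variables. Up to an arbitrarily small error, we may evaluate this function at the exact plan.

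For that plan,

$$\langle X_K,\xi_k\rangle=\sigma_ka_k,\qquad\langle X_K,\xi_k'\rangle=\sigma_km_kb_k,\qquad\langle X_K,Y_k\rangle=0.$$

By (3) and (4), the vector $\sum_jMM_j^\top w_j$ therefore corresponds to

$$H^*=\sum_{k=1}^K\Big[\sigma_k\xi_k+a_k\big(\rho(q_{k-1})X_{k-1}-\rho(q_{k-2})X_{k-2}\big)+m_kb_k\sqrt{\nu'(q_{k-1})\bar\nu_{k-1}}\;Y_{k-1}\Big].\tag{15}$$

Equations (9) and (10) give $H-H^*=\sum_{k=0}^K\mu_kY_k$. The remaining terms of (14), divided by $N$, contribute

$$d\,\nu(q_K)-d\sum_{k=1}^K\sigma_k^2=d\big(\nu(q_K)-\nu(q_{K-1})\big)\le\Lambda^2s_K^2.$$

The squared error at the exact plan is thus at most

$$\sum_k\mu_k^2s_k^2+\Lambda^2s_K^2\le4\Lambda^2\sin^2\vartheta,$$

by (12). Sufficiently accurate approximations give the first claim. The second follows from $\sin\vartheta<\vartheta$. ∎

### A.3 Proof of Theorem 4.4

**(a)** Define

$$\theta_i^+(h)=\theta_i+\eta\,\nabla\chi_i(\theta_i)^\top\big(\nabla f_i(\chi_i(\theta_i))+h\big),\qquad\varphi_i=\chi_i\circ\theta_i^+.$$

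Apply Theorem 4.3 and return $\theta_i'=\theta_i^+(h_i)$. Since $F_i$ does not depend on agent $i$'s strategy, the residual in (a) equals $\nabla\chi_i(\theta_i)^\top(h_i-F_i(x))$. The bound follows.

**(b)** For $\delta>0$, take

$$\varphi_i(h)=\arg\max_{u\in\mathcal X_i}\big\{f_i(u)+u\cdot h-\tfrac\delta2|u|^2\big\}.$$

This map is $1/\delta$-Lipschitz. When $x_i=\varphi_i(h_i)$, agent $i$ can gain at most

$$\delta/2+2|F_i(x)-h_i|.\tag{16}$$

Average over $i$ and apply Cauchy–Schwarz and the first bound of Theorem 4.3. For small $\delta$, the strict inequality $\sin\vartheta<\vartheta$ absorbs the extra terms.

**(c)** Use the same maps with $\delta=\varepsilon/5$, and write $F(x)=Ax$. For Euclidean unit vectors $u,v$, the variable $u^\top Av$ is Gaussian with variance at most $2c_2^2/N$. Fix $\gamma\in(0,1]$. A union bound over supports and $1/4$-nets shows that, with high probability, every submatrix involving at most $\gamma N$ agents on each side has norm at most

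$$C\Lambda\sqrt{\gamma\log(e/\gamma)},$$

where $C$ is absolute. Taking $\gamma=1$ gives $\|A\|_{\rm op}\le C\Lambda$. Now choose $\gamma$ so that the displayed bound is at most $\delta/2$.

By Theorem 4.3, $\operatorname{poly}(\Lambda/\varepsilon)$ levels give $h$ with

$$\|A\varphi(h)-h\|\le r:=\frac{\delta\sqrt{\gamma/2}}{1+2C\Lambda/\delta}.$$

Define the blockwise nonexpansive map $\operatorname{soft}(v)_i=(1-\delta/|v_i|)_+v_i$, and set

$$\Psi(\Delta)=\operatorname{soft}\big(A\varphi(h+\Delta)-h\big).$$

Let $\mathcal D$ consist of the vectors $\Delta$ with $\|\Delta\|\le2r$ that are supported on at most $\gamma N/2$ agents. For $\Delta\in\mathcal D$, the argument of $\operatorname{soft}$ has norm at most $r(1+2C\Lambda/\delta)=\delta\sqrt{\gamma/2}$. Hence $\Psi(\Delta)$ is also supported on at most $\gamma N/2$ agents.

For $\Delta,\Delta'\in\mathcal D$, both $\varphi(h+\Delta)-\varphi(h+\Delta')$ and $\Psi(\Delta)-\Psi(\Delta')$ involve at most $\gamma N$ agents. The submatrix bound gives

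$$\|\Psi(\Delta)-\Psi(\Delta')\|\le\tfrac12\|\Delta-\Delta'\|.$$

Since $\|\Psi(0)\|\le r$, the map $\Psi$ is a contraction of $\mathcal D$ into itself. Starting from zero, $O(\log N)$ iterations give $\max_i|\Psi(\Delta)_i-\Delta_i|\le\delta$.

The profile $x=\varphi(h+\Delta)$ then satisfies $|(Ax)_i-h_i-\Delta_i|\le2\delta$ for every $i$. By (16), each agent can gain at most $9\delta/2<\varepsilon$. ∎

## B Details of the covariance formulas

Differentiating (2) gives

$$T_\beta(x,y)=\sum_{e\ni\beta}\ \sum_{\alpha\in e\setminus\{\beta\}}G_{e,\alpha}\,y_\alpha\prod_{\alpha'\in e\setminus\{\alpha,\beta\}}x_{\alpha'}.$$

Only terms with the same set $e$ contribute to a covariance. Such a pair has weight $c_p^2(p-1)!/N^{p-1}$, multiplied by $\Gamma_p$ if the two payoff recipients differ.

A diagonal covariance entry is a sum over $p-1$ further coordinates. An entry between different agents is a sum over $p-2$ further coordinates. Dropping the requirement that these coordinates belong to distinct agents changes the two kinds of entry by $O(N^{-1})$ and $O(N^{-2})$, respectively. The unrestricted sums factor into inner products. They give (3)–(5), with

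$$\begin{aligned}
NE={}&\big(\nu''(q)\langle y,y'\rangle+\rho''(q)\langle x,y'\rangle\langle x',y\rangle\big)x'x^\top+\rho(q)\,y'y^\top\\
&+\rho'(q)\langle x,y'\rangle\,x'y^\top+\rho'(q)\langle x',y\rangle\,y'x^\top.
\end{aligned}$$

Different coordinates of the same agent have covariance zero, and the low-rank terms have entries $O(N^{-1})$. Every row and column of the error matrix therefore has absolute sum $O(N^{-1})$, which gives the operator-norm bound. ∎
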